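\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf Short Proofs for Quantized Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Random Fourier features (RFF) replace the Gaussian kernel by an inner product of random vectors, and quantization makes these vectors cheap to store. The Lloyd-Max (LM) quantizers of Li and Li (2021) rest on their theorem that an RFF has the arcsine distribution for every kernel parameter $\gamma$. They also computed the joint density of two features, and deduced, under a restriction on $\gamma$, that the mean product of two quantized features increases with the correlation of the data.\\

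\noindent In this paper, we prove these results by working with phases on the circle. Both distributions follow in a few lines from the classical rotation invariance of a uniform phase. Our main contribution is a short proof of the monotonicity theorem, by moving averages and an exchange of two variables, which holds for every $\gamma$. The same tools repair the proof that normalization reduces the debiased variance of LM estimators, again for every $\gamma$.
\end{abstract}

\section{Introduction}

Kernel methods are expensive on large datasets because they compare all pairs of samples. Random features reduce this cost by turning a kernel machine into a linear one, and keeping only a few bits of each feature reduces it further. To choose those bits well, one needs the distribution of a feature. To analyze the resulting estimator, one needs the dependence between two features.

\subsection{Gaussian Kernel and Random Fourier Features (RFF)}

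For unit vectors $u,v\in\mathbb R^d$ with $\rho=u^Tv$, the Gaussian kernel with parameter $\gamma>0$ is
\[
K=e^{-\gamma^2(1-\rho)}=e^{-\sigma^2/2},\qquad\text{where }\ \sigma=\gamma\sqrt{2(1-\rho)}.
\]
Take independent $w\sim N(0,I_d)$ and $\tau\sim uniform(0,2\pi)$. Then $X=w^Tu$ and $Y=w^Tv$ are jointly normal, with unit variances and correlation $\rho$. The unscaled features of \citet{RR} are
\[
\textbf{RFF:}\qquad z_x=\cos(\gamma X+\tau),\qquad z_y=\cos(\gamma Y+\tau),
\]
and they satisfy $2\E[z_xz_y]=K$.

\subsection{Quantized RFF}

\citet{LL}, cited below as LL, apply LM quantization \citep{Max,Lloyd} to these features. Their headline result, Theorem~2.2, gives the law of $z_x$ and shows that it does not involve $\gamma$. Their Theorem~2.4 gives the law of $(z_x,z_y)$. Both proofs convolve normal and uniform laws on the line or the plane, and then cancel terms in infinite sums of normal distribution functions. Their longest argument leads to Theorem~4.7, that $\E[Q_1(z_x)Q_2(z_y)]$ increases in $\rho$ for two quantizers $Q_1,Q_2$ when $\sigma\le\pi$. It passes through termwise estimates of the joint density, Gaussian interpolation, Stein's lemma and smooth approximation.

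The closest other work treats periodic functions of dithered projections. \citet{BRM} and \citet[Proposition~3]{SJ} expand the mean product in a Fourier series, an idea found for sinusoidal signals in \citet{BL}. This series makes monotonicity evident when $Q_1=Q_2$. For two different quantizers, its coefficients can have both signs.

Two further lines of work are relevant. First, covariances of increasing functions of a stationary, stochastically monotone Markov chain are known to decrease with the lag \citep{Daley,FHJ,Kulik}. Second, the wrapped normal density is known to be unimodal \citep{MJ}. This can be read from Jacobi's triple product, or viewed as a case of heat kernel monotonicity, which \citet{ACMM} prove by the parabolic maximum principle. Our monotonicity proof is an elementary instance of these two phenomena and assumes neither result.

\subsection{Summary of Contributions}

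\begin{itemize}
\item \textbf{Distributions.} Theorems~\ref{thm:marginal} and~\ref{thm:joint} are the two distribution theorems of LL at full strength. Their proofs evaluate no Gaussian integral and cancel no series. The one tool, Lemma~\ref{lem:rotation}, is a textbook fact of circular statistics \citep{MJ}. For these two theorems we claim a simplification of the published proofs, but no new idea beyond that fact.
\item \textbf{Monotonicity.} Theorem~\ref{thm:monotone} holds for all $\gamma$ and all non-decreasing functions, whether or not they are odd or discrete. Its proof consists of Lemma~\ref{lem:smooth} and the identity~\eqref{eq:swap}. It is the simplest proof we know.
\item \textbf{LM estimators.} We derive their moments and prove the benefit of normalization for all $\gamma$ and $\rho$. Remarks~\ref{rem:mean}--\ref{rem:even} record where statements or proofs in LL need correction.
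\end{itemize}
No result of LL is assumed. All proofs are in Appendix~\ref{app}.

\section{The Probability Distributions of RFF}

A feature depends on its phase only modulo $2\pi$, so we reduce the phase before computing anything. Below, $N$ and $N'$ are standard normal variables, independent of each other and of everything else. For $\sigma>0$, let $\phi_\sigma$ be the density of $\sigma N$. Then $\sigma N$ modulo $2\pi$ has the even, periodic density
\[
p_\sigma(t)=\sum_{k\in\mathbb Z}\phi_\sigma(t+2k\pi).
\]

\subsection{Marginal Distributions}

\begin{lemma}\label{lem:rotation}
The phase $\Theta=(\gamma X+\tau)\bmod 2\pi$ is uniform on the circle and independent of $(X,Y)$.
\end{lemma}

\begin{theorem}[LL, Theorem 2.2]\label{thm:marginal}
For every $\gamma>0$, the variable $Z=\cos(\gamma X+\tau)$ has the law of $\cos\tau$. The densities of $Z$ and $Z_2=Z^2$ are
\[
f_Z(z)=\frac1{\pi\sqrt{1-z^2}}\quad(-1<z<1),\qquad
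f_{Z_2}(z)=\frac1{\pi\sqrt{z-z^2}}\quad(0<z<1).
\]
\end{theorem}

The proof uses nothing about $X$ except its independence from $\tau$. The theorem therefore covers unnormalized data and the random features of other shift-invariant kernels.

\subsection{Joint Distribution}

The two phases differ by $\gamma(Y-X)\sim N(0,\sigma^2)$, which is independent of $\Theta$ by Lemma~\ref{lem:rotation}. Thus, modulo $2\pi$,
\begin{equation}\label{eq:rep}
(\gamma X+\tau,\ \gamma Y+\tau)\overset{d}{=}(\Theta,\ \Theta+\sigma N).
\end{equation}

\begin{theorem}[LL, Theorem 2.4]\label{thm:joint}
For $\rho<1$, the two features have the joint density
\begin{equation}\label{eq:joint}
f(z_x,z_y)=\frac{p_\sigma(a_x-a_y)+p_\sigma(a_x+a_y)}{\pi\sqrt{1-z_x^2}\sqrt{1-z_y^2}}
\end{equation}
on $(-1,1)^2$, where $a_x=\arccos z_x$ and $a_y=\arccos z_y$. The pair $(\sin(\gamma X+\tau),\sin(\gamma Y+\tau))$ has the same law.
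\end{theorem}

At $\rho=1$ the features coincide, so there is no joint density. The next lemma says that adding Gaussian noise to a phase preserves monotonicity in its cosine. The averaging step in its proof is a circular form of the theorem of \citet{Wintner} on convolutions of symmetric unimodal laws.

\begin{lemma}\label{lem:smooth}
Let $g:[-1,1]\to\mathbb R$ be non-decreasing and let $\sigma\ge0$. There is a non-decreasing $G:[-1,1]\to\mathbb R$ such that $\E[g(\cos(t+\sigma N))]=G(\cos t)$ for all real $t$.
\end{lemma}

One consequence is Proposition~2.5 of LL, without its hypothesis $\sigma\le\pi$. We will not need it later.

\begin{proposition}\label{prop:sign}
For every $\sigma>0$, we have $f(z_x,z_y)>f(z_x,-z_y)$ on $(-1,1)^2$ whenever $z_xz_y>0$. On the boundary of the square, the same holds for the numerators in~\eqref{eq:joint}.
\end{proposition}

\section{Quantization Schemes for RFF}\label{sec:schemes}

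\subsection{Lloyd-Max (LM) Quantization}

We follow LL in working with symmetric quantizers, and make symmetry part of the definition. A \emph{$b$-bit quantizer} is an odd, non-decreasing step function $Q:[-1,1]\to[-1,1]$ with $2^b$ levels. Values at the borders do not matter, and no level is zero.

The \textbf{LM-RFF} quantizer minimizes $D=\E[(Z-Q(Z))^2]$ in this class. Each level must be the mean of its cell, that is, $\E[Z\mid Q(Z)]=Q(Z)$. Hence, for any function $h$,
\begin{equation}\label{eq:centroid}
\E[Z\,h(Q(Z))]=\E[Q(Z)\,h(Q(Z))],\qquad \E[Q(Z)^2]=\tfrac12-D.
\end{equation}

The \textbf{LM$^2$-RFF} quantizer applies LM quantization with $2^{b-1}$ levels to $Z^2$ and takes a signed square root. By Theorem~\ref{thm:marginal}, $2Z^2-1$ has the law of $Z$. The construction therefore reads
\[
Q(z)=\mathrm{sign}(z)\sqrt{\tfrac12+\tfrac12\,Q_{b-1}(2z^2-1)},
\]
where $Q_{b-1}$ is the $(b-1)$-bit LM-RFF quantizer and $Q_0=0$. In particular, the law of $Q(Z)^2$ is symmetric about $1/2$.

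\subsection{Quantized Kernel Estimators}

Let $(A_i,B_i)$, $1\le i\le m$, be independent copies of $(A,B)=(Q(z_x),Q(z_y))$, and write $\zeta_{j,k}=\E[A^jB^k]$. The simple and normalized estimators are
\[
\hat K_Q=\frac2m\sum_{i}A_iB_i,\qquad
\hat K_{n,Q}=\frac{\sum_iA_iB_i}{\sqrt{\sum_iA_i^2}\sqrt{\sum_iB_i^2}}.
\]

\section{Theoretical Analysis}

\subsection{LM Estimators}

Let $T_k(\cos t)=\cos kt$ be the Chebyshev polynomials, and put $c_k(g)=2\E[g(Z)T_k(Z)]$. Formula~\eqref{eq:series} below is the Gaussian case of \citet[Proposition~3]{SJ}. We include its short proof.

\begin{theorem}[Simple estimator]\label{thm:mean}
For bounded measurable $g_1,g_2$,
\begin{equation}\label{eq:series}
\Cov\big(g_1(z_x),g_2(z_y)\big)=\frac12\sum_{k\ge1}c_k(g_1)c_k(g_2)K^{k^2}.
\end{equation}
In particular, for a quantizer $Q$ with $\alpha_k=c_k(Q)$,
\[
\E[\hat K_Q]=\sum_{k\ \mathrm{odd}}\alpha_k^2K^{k^2}\ge\alpha_1^2K>0,\qquad
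\Var[\hat K_Q]=\frac4m(\zeta_{2,2}-\zeta_{1,1}^2).
\]
\end{theorem}

\begin{remark}\label{rem:mean}
This corrects Theorem~4.3 of LL in three places. The remainder stated there lacks a factor $2$. The mean at $\rho=0$ strictly exceeds $\alpha_1^2K$, because $Q$ is not linear. The mean at $\rho=1$ is $2\E[Q(Z)^2]$, which equals the stated $2\E[ZQ(Z)]$ for LM-RFF but not for LM$^2$-RFF.
\end{remark}

The normalized estimator is handled by the delta method, as in LL.

\begin{theorem}[Normalized estimator]\label{thm:normalized}
Put $s=\zeta_{2,0}$. As $m\to\infty$, we have $\E[\hat K_{n,Q}]=\zeta_{1,1}/s+O(m^{-1})$ and
\[
\Var[\hat K_{n,Q}]=\frac1m\left(\frac{\zeta_{2,2}}{s^2}-\frac{2\zeta_{1,1}\zeta_{3,1}}{s^3}
+\frac{\zeta_{1,1}^2(\zeta_{4,0}+\zeta_{2,2})}{2s^4}\right)+O(m^{-2}).
\]
\end{theorem}

\subsection{Variance Comparisons}

\citet{Li17} showed that normalization reduces the variance of full-precision RFF. To compare biased estimators, LL use the debiased variance $\Var^{db}[\hat K]=K^2\,\Var[\hat K]/(\E[\hat K])^2$. Their Theorem~4.5 states the following for $\gamma\le\pi/\sqrt2$ and $\rho\ge0$.

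\begin{theorem}\label{thm:db}
Let $Q$ be either LM quantizer of Section~\ref{sec:schemes}, with any $b\ge1$. For all $\gamma>0$ and $\rho\in[-1,1]$,
\[
\lim_{m\to\infty}m\big(\Var^{db}[\hat K_Q]-\Var^{db}[\hat K_{n,Q}]\big)\ge0.
\]
\end{theorem}

\begin{remark}\label{rem:db}
The limit is computed in~\eqref{eq:diff}. In the proof in LL, the term $\zeta_{1,1}(\zeta_{4,0}+\zeta_{2,2})$ has the opposite sign. With the correct sign, monotonicity of the individual moments no longer gives the conclusion, so we supply a different argument.
\end{remark}

\subsection{Monotonicity of Mean Kernel Estimation}

An estimator whose mean increases with $\rho$ ranks neighbors correctly in the limit of many features. The next theorem allows the two features to be quantized differently.

\begin{theorem}\label{thm:monotone}
Fix any $\gamma>0$ and functions $g_1,g_2:[-1,1]\to\mathbb R$, and let $M(\rho)=\E[g_1(z_x)g_2(z_y)]$.
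\begin{enumerate}
\item[(i)] If $g_1,g_2$ are non-decreasing, then $M$ is non-decreasing on $[-1,1]$. It is strictly increasing if neither function is constant on $(-1,1)$.
\item[(ii)] If $g_1,g_2$ are even and non-decreasing on $[0,1]$, then $M$ is non-decreasing on $[-1,1]$. It is strictly increasing if neither function is constant on $(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:even}
Read literally, Theorem~4.7 of LL allows any two non-constant even step functions. That version is false. If $g_1(z)=\mathbf 1\{|z|>1/2\}$ and $g_2=1-g_1$, then (ii), applied to the pair $(g_1,g_1)$, shows that $M$ strictly decreases. Part (ii) includes the even case that LL use, $g_1=g_2=Q^2$. When $g_1=g_2$ is bounded and measurable, formula~\eqref{eq:series} shows that no shape condition is needed.
\end{remark}

\section{Conclusion}

On the circle, the phases of two random Fourier features are a uniform point and an independent Gaussian displacement of it. The first fact gives the arcsine law, and the two together give the joint density. Gaussian displacement preserves monotonicity in the cosine, which yields the monotonicity theorem. Neither that theorem nor the benefit of normalization requires a restriction on the kernel parameter.

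\appendix

\section{Proofs}\label{app}

\subsection{Lemma~\ref{lem:rotation} \& Theorem~\ref{thm:marginal}}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Given $(X,Y)$, the point $\Theta$ is a fixed rotation of the uniform point $\tau$. Its conditional law is therefore uniform, whatever the value of $(X,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
By the lemma, $Z=\cos\Theta$ has the law of $\cos\tau$. Measuring arcs gives
\[
P(Z>z)=\frac{\arccos z}{\pi}\quad(-1<z<1),\qquad
P(Z^2>z)=\frac{2\arccos\sqrt z}{\pi}\quad(0<z<1).
\]
Differentiating gives the two densities.
\end{proof}

\subsection{Theorem~\ref{thm:joint}}

\begin{proof}
By~\eqref{eq:rep}, the pair of phases $(t_x,t_y)$ has density $p_\sigma(t_y-t_x)/(2\pi)$ on $(-\pi,\pi)^2$. Under $(t_x,t_y)\mapsto(\cos t_x,\cos t_y)$, the point $(z_x,z_y)$ has the four preimages $(\pm a_x,\pm a_y)$, each with absolute Jacobian $\sqrt{1-z_x^2}\sqrt{1-z_y^2}$. Since $p_\sigma$ is even, the four contributions add up to~\eqref{eq:joint}. For sines, replace $\Theta$ by $\Theta-\pi/2$, which is again uniform and independent of $N$.
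\end{proof}

\subsection{Lemma~\ref{lem:smooth} \& Proposition~\ref{prop:sign}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We may assume $\sigma>0$. Let $\mathcal M$ be the set of functions $h(t)=g(\cos t)$ with $g$ non-decreasing. Equivalently, $h$ is even, $2\pi$-periodic and non-increasing on $[0,\pi]$.

For $h\in\mathcal M$ and $0<\epsilon\le\pi$, the moving average $\frac1{2\epsilon}\int_{t-\epsilon}^{t+\epsilon}h$ is even, periodic and Lipschitz. Its derivative is almost everywhere $(h(t+\epsilon)-h(t-\epsilon))/(2\epsilon)$. This is at most $0$ on $[0,\pi]$, because
\[
\cos(t-\epsilon)-\cos(t+\epsilon)=2\sin t\sin\epsilon\ge0.
\]
So the moving average also lies in $\mathcal M$.

For large $n$, average $n$ times with $\epsilon=\sigma\sqrt{3/n}$. The result is $t\mapsto\E[h(t+S_n)]$, where $S_n$ is a sum of $n$ independent uniform variables on $[-\epsilon,\epsilon]$. By the central limit theorem, $S_n$ converges in law to $\sigma N$. As $h$ is bounded with at most countably many discontinuities, $\E[h(t+S_n)]\to\E[h(t+\sigma N)]$ for every $t$. Finally, $\mathcal M$ is closed under pointwise limits.
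\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Lemma~\ref{lem:smooth} with $g(z)=\mathbf 1\{z\ge\cos\epsilon\}$ shows that $\int_{t-\epsilon}^{t+\epsilon}p_\sigma$ is non-increasing on $[0,\pi]$. Dividing by $2\epsilon$ and letting $\epsilon\to0$, so is $p_\sigma$. The series for $p_\sigma$ converges locally uniformly on $\mathbb C$, so $p_\sigma$ is analytic. It is not constant, since $\E[\cos(\sigma N)]\ne0$. Hence it strictly decreases on $[0,\pi]$.

Changing the signs of both arguments leaves~\eqref{eq:joint} unchanged, so let $z_x,z_y>0$. Put $q=|a_x-a_y|$ and $r=a_x+a_y$. Then $q+r=2\max(a_x,a_y)<\pi$, and therefore
\[
p_\sigma(q)+p_\sigma(r)>p_\sigma(\pi-r)+p_\sigma(\pi-q).
\]
The two sides are the numerators of $f(z_x,z_y)$ and $f(z_x,-z_y)$.
\end{proof}

\subsection{Theorem~\ref{thm:mean} \& Theorem~\ref{thm:normalized}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
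For $j,k\ge1$, averaging first over $\Theta$ gives
\[
\E[\cos(j\Theta)\cos(k\Theta+k\sigma N)]=\tfrac12\mathbf 1\{j=k\}\,\E[\cos(k\sigma N)]=\tfrac12\mathbf 1\{j=k\}\,K^{k^2}.
\]
The cosine series $g(\cos t)-\E[g(Z)]=\sum_{k\ge1}c_k(g)\cos kt$ converges in $L^2$. Both phases in~\eqref{eq:rep} are uniform, so by Cauchy--Schwarz we may multiply the two series and take expectations termwise. This gives~\eqref{eq:series}.

For a quantizer, oddness gives $\E[Q(Z)]=0$ and $\alpha_k=0$ for even $k$, while $\alpha_1=2\E|ZQ(Z)|>0$. The variance formula is that of an average of independent copies of $2AB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
The estimator is the function $x_1/\sqrt{x_2x_3}$ evaluated at the sample mean of $(AB,A^2,B^2)$. This mean stays in a compact box on which the function is smooth, since no level of $Q$ is zero. Let $e$ be the centered sample mean. Taylor's formula gives
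\[
\hat K_{n,Q}=\frac{\zeta_{1,1}}s+\frac1m\sum_iL_i+q(e)+O(\|e\|^3),\qquad
L_i=\frac{A_iB_i}s-\frac{\zeta_{1,1}(A_i^2+B_i^2)}{2s^2},
\]
where $q$ is a quadratic form and $\E[L_i]=0$. The mixed moments of $e$ are $O(m^{-1})$ in order two and $O(m^{-2})$ in orders three and four. Thus the mean is $\zeta_{1,1}/s+O(m^{-1})$ and the variance is $\E[L_1^2]/m+O(m^{-2})$. Expanding $L_1^2$ and using $\zeta_{j,k}=\zeta_{k,j}$ gives the formula.
\end{proof}

\subsection{Theorem~\ref{thm:db}}

\begin{proof}
By Theorems~\ref{thm:mean} and~\ref{thm:normalized}, $\zeta_{1,1}>0$ and the limit equals
\begin{equation}\label{eq:diff}
\frac{K^2}{2s^2\zeta_{1,1}}\Big[4s\zeta_{3,1}-\zeta_{1,1}(\zeta_{4,0}+\zeta_{2,2})-2s^2\zeta_{1,1}\Big].
\end{equation}
Put $\nu=\Var[A^2]=\zeta_{4,0}-s^2$. Since $\zeta_{2,2}\le\zeta_{4,0}$ by Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:target}
\zeta_{3,1}\ge\Big(s+\frac{\nu}{2s}\Big)\zeta_{1,1}.
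\end{equation}
For $b=1$, $A^2$ is constant and this is an equality. Assume $b\ge2$.

\medskip\noindent\textbf{LM$^2$-RFF.}
By~\eqref{eq:rep} and Lemma~\ref{lem:smooth}, $\E[B\mid z_x]=G(z_x)$ with $G$ non-decreasing. Shifting the phase by $\pi$ shows that $G$ is odd. Thus $V=|A|$ and $W=|G(z_x)|$ are non-decreasing functions of $|z_x|$, and $\zeta_{j,1}=\E[V^jW]$ for $j=1,3$. With an independent copy $(V',W')$,
\[
\zeta_{3,1}\E[V]-\zeta_{1,1}\E[V^3]=\tfrac12\E\big[VV'(V^2-V'^2)(W-W')\big]\ge0.
\]
The variable $\delta=V^2-s$ is symmetric about $0$ by Section~\ref{sec:schemes}. Concavity of the square root and $\E[V]\le\sqrt s$ give
\[
\E[V^3]-s\E[V]=\E\big[\delta\sqrt{s+\delta}\big]
=\E\left[\frac{\delta^2}{\sqrt{s+\delta}+\sqrt{s-\delta}}\right]
\ge\frac\nu{2\sqrt s}\ge\frac{\nu}{2s}\E[V].
\]
The last two displays imply~\eqref{eq:target}.

\medskip\noindent\textbf{LM-RFF.}
Let $R=Q^3-(s+\nu/s)Q$ and $r_k=c_k(R)$. Then $R$ is odd and $\E[R(Z)Q(Z)]=0$. Formula~\eqref{eq:series} at $\rho=1$ gives $\sum_kr_k\alpha_k=0$, and~\eqref{eq:centroid} gives $r_1=0$. Hence, by~\eqref{eq:series},
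\begin{equation}\label{eq:residual}
\zeta_{3,1}-\Big(s+\frac\nu s\Big)\zeta_{1,1}=\frac12\sum_{k\ge2}r_k\alpha_k\Big(K^{k^2}-\frac K2\Big).
\end{equation}
Since $R$ is the residual of the orthogonal projection of $Q^3$ onto $Q$, and $|Q|\le1$, Parseval's identity gives
\[
\frac12\sum_kr_k^2\le\E[(A^3-sA)^2]\le\nu.
\]
Applied to $Q(z)-z$, it also gives $\frac12\sum_{k\ge2}\alpha_k^2\le D$. As $|K^{k^2}-K/2|\le K/2$, Cauchy--Schwarz bounds~\eqref{eq:residual} below by $-\frac K2\sqrt{\nu D}$. Moreover, $\alpha_1=2s$ by~\eqref{eq:centroid}, so $\zeta_{1,1}\ge2s^2K$. Therefore
\[
\zeta_{3,1}-\Big(s+\frac\nu{2s}\Big)\zeta_{1,1}\ge Ks\nu-\frac K2\sqrt{\nu D},
\]
and it remains to check that $D\le4s^2\nu$.

Consider the 2-bit quantizer with interior borders $0,\pm\frac12$ and cell means as levels. The events $|Z|>\frac12$ and $|Z|\le\frac12$ have probabilities $\frac23$ and $\frac13$. They contribute $\sqrt3/\pi$ and $(2-\sqrt3)/\pi$ to $\E|Z|$. Splitting cells only lowers the distortion, so for all $b\ge2$,
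\[
D\le\frac12-\frac{9/2+3(2-\sqrt3)^2}{\pi^2}<0.025,\qquad s=\frac12-D>0.475.
\]
Jensen's inequality gives $\E|A|\le\E|Z|=2/\pi$, and H\"older's inequality gives $s^3\le(\E|A|)^2\zeta_{4,0}$. Thus $\nu\ge s^2(\pi^2s/4-1)>0.17s^2$, and $4s^2\nu>0.68\cdot0.475^4>0.034>D$.
\end{proof}

\subsection{Theorem~\ref{thm:monotone}}

\begin{proof}
(i) Let $\rho'<\rho$. Let $\sigma$ correspond to $\rho$, and put $\eta=\gamma\sqrt{2(\rho-\rho')}$, so that the phase difference at $\rho'$ has variance $\sigma^2+\eta^2$. Take $G$ from Lemma~\ref{lem:smooth} for $g_2$ and $\sigma$. With $z=\cos\Theta$ and $z'=\cos(\Theta+\eta N')$, formula~\eqref{eq:rep} gives
\[
M(\rho)=\E[g_1(z)G(z)],\qquad M(\rho')=\E[g_1(z)G(z')].
\]
The phases of $z$ and $z'$ have the symmetric, positive density $p_\eta(t'-t)/(2\pi)$. We may therefore exchange $z$ and $z'$, as in Chebyshev's association inequality, to obtain
\begin{equation}\label{eq:swap}
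M(\rho)-M(\rho')=\tfrac12\,\E\big[(g_1(z)-g_1(z'))\,(G(z)-G(z'))\big].
\end{equation}
Both $g_1$ and $G$ are non-decreasing, so the integrand is non-negative.

Suppose now that neither $g_1$ nor $g_2$ is constant on $(-1,1)$. Then $G$ is not constant there either, because $\E[ZG(Z)]=\E[z_xg_2(z_y)]=K\,\E[Zg_2(Z)]>0$ by~\eqref{eq:series}. So the integrand in~\eqref{eq:swap} is positive when $z$ is near $1$ and $z'$ is near $-1$, an event of positive probability.

(ii) Write $g_i(z)=\tilde g_i(2z^2-1)$ with $\tilde g_i$ non-decreasing. We have $2z_x^2-1=\cos(2\gamma X+2\tau)$, and likewise for $z_y$. Since $2\tau$ is uniform modulo $2\pi$, part (i) applies with parameter $2\gamma$.
\end{proof}

\end{document}
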